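# Information-Theoretic Safe Exploration Learns the Reachable Safe Set at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast one can learn which parameters satisfy an unknown constraint when only safe parameters may be evaluated. Information-Theoretic Safe Exploration (ISE) selects the evaluation that says most about the safety of some other parameter. It was proposed as a more data-efficient alternative to uncertainty sampling, but its existing guarantees do not show this.

For a Matérn Gaussian process of smoothness $\nu>1$ in dimension $d$, we prove that ISE finds the safe component of the seed, up to volume $\varepsilon$, in $\tilde O(\varepsilon^{-2-(d-1)/\nu})$ evaluations. Up to logarithms no policy is faster, even if it ignores safety, and uncertainty sampling needs $\varepsilon^{-2-d/\nu}$ evaluations. The upper bound holds for the unmodified algorithm with a constant confidence parameter. If that parameter grows, so as to guarantee safety at all iterations, we show that the unmodified algorithm can fail to converge. Rescaling one constant repairs this. The resulting algorithm has the optimal rate and, with high probability, never evaluates an unsafe parameter. Our main tool is an area law for the information that evaluations inside a region give about parameters outside it.

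## 1 Introduction

When a controller or a treatment is tuned by experiment, some parameters are dangerous, and it is not known in advance which. Safe exploration algorithms start from a safe seed and use a Gaussian process (GP) model to enlarge the set of parameters they may try. Most of them evaluate where the posterior variance is large.

Bottero et al. (2022) argued that the variance is only a proxy. Their algorithm, ISE, maximizes the information gained about whether a parameter is safe. Their thesis is that this saves data, with no Lipschitz constant and no need to restrict evaluations to the boundary of the safe set. Their theorem is weaker than this thesis. It assumes that the safe set has stopped growing, and it bounds the time to reach variance $\varepsilon$ by a quantity exponential in $1/\varepsilon$. They ask for convergence to a set that does not depend on the run.

**Our contribution** We identify the set that can be reached and the cost of reaching it, and show that ISE attains both.

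- ISE learns the safe component of the seed in $\tilde O(\varepsilon^{-2-(d-1)/\nu})$ evaluations (Theorem 1). The exponent involves the dimension of the boundary, although the algorithm may evaluate anywhere in its safe set.
- As the allowed risk tends to zero, no policy gets beyond this component. No policy, safe or not, has a better exponent, and uncertainty sampling has a worse one (Theorem 2). Safety therefore costs at most logarithmic factors.
- With the usual growing confidence parameter, ISE can leave a region with a large safety margin unclassified forever. A tempered version converges in the original frequentist setting (Theorem 3), and Theorem 1 also applies to it.

**Related work** Guarantees for safe exploration (Sui et al., 2015, 2018; Prajapat et al., 2024) are stated through the maximum information gain $\gamma_N$. At best they require $N\gtrsim\beta_N^2\gamma_N/\varepsilon^2$. For Matérn kernels $\gamma_N=\tilde O(N^{d/(2\nu+d)})$ (Vakili et al., 2021), so even a logarithmic $\beta_N$ gives $\varepsilon^{-2-d/\nu}$. Prajapat et al. already use connected subsets of $\{f\ge\varepsilon\}$ as the benchmark, and our argument along paths is similar to theirs. Bottero et al. (2024) prove convergence of ISE to a set defined by a GP expansion operator. Hübotter et al. (2024) bound the variance under related information-based rules, assuming submodularity. These analyses do not separate information-based exploration from uncertainty sampling.

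Without safety constraints, the exponent $2+(d-1)/\nu$ is familiar from nonparametric active learning (Castro and Nowak, 2008). Shekhar and Javidi (2019) exploit the dimension of a GP level set with a purpose-built tree search. Bect et al. (2019) prove consistency of one-step rules for excursion sets and leave rates open.

Our area law takes its name from statistical physics (Wolf et al., 2008). Its proof combines the finite range decomposition of Brydges et al. (2004), in the wave equation form of Bauerschmidt (2013), with the low-rank determinant bound of Vakili et al. (2021). The lower bounds use bump functions, as in Scarlett et al. (2017).

## 2 Problem Statement

A parameter $x\in\mathcal X=[0,1]^d$ is safe if $f(x)\ge0$. We know a safe seed $x_0$ and observe $y_n=f(x_n)+w_n$, with independent noise $w_n\sim\mathcal N(0,v)$ and $v>0$.

**Gaussian processes** Except in Theorem 3, $f$ is a centered GP with a Matérn kernel of smoothness $\nu>1$:
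$$k(x,x')=\int e^{i\omega\cdot(x-x')}\,\Lambda(d\omega),\qquad \Lambda(d\omega)\propto\Omega^{-2s}d\omega,\qquad \Omega=\sqrt{\omega_0^2+|\omega|^2},\qquad s=\nu+\tfrac d2 .$$
Here $\omega_0>0$ and $k(x,x)=1$. Sample paths are continuously differentiable. The reproducing kernel Hilbert space (RKHS) $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm.

We write $\mu_n$, $k_n$ and $\sigma_n^2$ for the posterior mean, covariance and variance given the first $n$ observations $\mathcal D_n$, and $R_n=\mu_n/\sigma_n$. Probabilities in Theorems 1 and 2 are conditional on $f(x_0)\ge0$. The algorithm uses the ordinary GP posterior.

**Safe set** As in Bottero et al. (2022), $x_{n+1}$ must lie in
$$S_n=\{x: R_n(x)\ge\beta_n\}\cup\{x_0\}.$$
A point of $S_n$ other than $x_0$ is unsafe with posterior probability at most $\Phi(-\beta_n)\le\frac12e^{-\beta_n^2/2}$, where $\Phi$ is the standard normal distribution function. Hence
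$$P\big(\text{some evaluation is unsafe}\mid f(x_0)\ge0\big)\le\sum_{n\ge0}e^{-\beta_n^2/2}.\tag{1}$$

**Safe exploration** Let $M(z)$ be the supremum, over paths in $\mathcal X$ from $x_0$ to $z$, of the minimum of $f$ along the path. The set
$$\mathcal C_a=\{z: M(z)>a\}$$
is the path component of $\{f>a\}$ that contains $x_0$. It depends only on $f$ and $x_0$. We call $\mathcal C_0$ the reachable safe set. With $|\cdot|$ denoting volume, the loss of an estimate $S$ counts the reachable parameters it misses and the unsafe parameters it includes:
$$\mathcal L(S)=|\mathcal C_0\setminus S|+|S\cap\{f<0\}|.$$

## 3 Information-Theoretic Safe Exploration with Tempering

**Information gain measure** Following an approximation that also appears in Houlsby et al. (2011), ISE replaces the entropy of the event $f(z)\ge0$ by $\ln(2)\exp(-cR_n(z)^2)$, with $c=c_{\rm ISE}=1/(\pi\ln2)$. The squared correlation between $f(z)$ and an observation at $x$ is
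$$q_n(x,z)=\frac{k_n(x,z)^2}{\sigma_n^2(z)\,(\sigma_n^2(x)+v)}.$$
Such an observation lowers $\exp(-cR_n(z)^2)$ on average by $G_c(R_n(z),q_n(x,z))$, where
$$G_c(R,q)=e^{-cR^2}-\sqrt{\frac{1-q}{1-(1-2c)q}}\;\exp\Big(-\frac{cR^2}{1-(1-2c)q}\Big).$$

**Acquisition function** We keep this formula and allow $c$ to depend on the iteration.

> **Algorithm 1.** For $n=0,1,\dots$
> 1. Let $(x_{n+1},z_{n+1})$ maximize $G_{c_n}(R_n(z),q_n(x,z))$ over $x\in S_n$ and $z\in\mathcal X$. Call the maximum $\alpha_n$.
> 2. Evaluate $f$ at $x_{n+1}$ and update the posterior.

Two choices are of interest.

- *Original ISE* has $c_n=c_{\rm ISE}$. In practice it is run with a constant $\beta_n=\beta\ge1$, which controls the risk of each evaluation separately.
- *Tempered ISE* has $c_n=1/(2\beta_n^2)$, so it measures ambiguity on the scale of the confidence interval. With $\beta_n^2=2\ln(\pi^2(n+1)^2/(6\eta))$ and $\eta\le1/2$, it is safe forever with probability at least $1-\eta$, by (1).

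With these values of $\beta_n$, both satisfy
$$0<c_n\le\tfrac12,\qquad\beta_n\ge1,\qquad c_n\beta_n^2\le K,\qquad 1/c_n\le K\ln\frac{n+2}{\eta}\tag{2}$$
for a constant $K$ and some $\eta\in(0,1/2]$. For tempered ISE, $K=8$ works for every $\eta$.

## 4 Theoretical Results

All proofs are in Appendix A.

**Theorem 1.** *Assume (2) and let $\delta\in(0,1)$. There are constants $C=C(k,v,K,\delta)$ and $p=p(d)$ with the following property. For $\varepsilon\in(0,1/2)$, let $\ell=\ln(1/(\varepsilon\eta))$ and $\tau=\min\{n:\alpha_n\le\varepsilon^2\}$. With probability at least $1-\delta$,*
$$\tau\le C\ell^p\,\varepsilon^{-2-(d-1)/\nu},\qquad S_\tau\supseteq\mathcal C_{C\ell^p\varepsilon},\qquad \mathcal L(S_\tau)\le C\ell^p\varepsilon .$$

The algorithm does not use $\varepsilon$, and its own acquisition value says when to stop. In terms of a budget of $n$ evaluations, the loss is $\tilde O(n^{-\nu/(2\nu+d-1)})$.

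The difficulty is that ISE is not confined to the boundary. A parameter deep inside the safe set may be chosen because it is correlated with a distant target $z$. Outside the safe set some targets may stay ambiguous forever, so this incentive need not disappear. The usual bound charges such evaluations to the information gain of the whole domain, which is a volume term. The next result replaces volume by area.

**Lemma 1 (area law).** *Let $0<r\le D\le1$ and let $Q$ be a cube of side $D$. Let $x_1,\dots,x_n$ and $z_1,\dots,z_n$ be arbitrary, with $n_Q$ of the $x_j$ in $Q$, and put $\lambda=\ln(2+n+1/r)$. Then*
$$\sum_{j:\ x_j\in Q,\ z_j\notin Q}q_{j-1}(x_j,z_j)\le C\lambda^{2d+2}(D/r)^{d-1}+Cn_Qr^{2\nu},$$
*where $C=C(k,v)$. If $D=r$, the condition $z_j\notin Q$ can be dropped.*

The next theorem shows that neither the set nor the exponent in Theorem 1 can be improved.

**Theorem 2.** *There is $\kappa=\kappa(k,v)>0$ such that the following hold.*

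*(a) Fix $a>0$. Among policies that make an unsafe evaluation with probability at most $\eta$, the largest probability of ever evaluating outside $\mathcal C_{-a}$ tends to $0$ as $\eta\to0$. Moreover, $E|\mathcal C_{-a}\setminus\mathcal C_0|\le a/\kappa$.*

*(b) For every policy with at most $n$ evaluations, safe or not, and every estimate $\hat S$,*
$$P\big(\mathcal L(\hat S)\ge\kappa\,n^{-\nu/(2\nu+d-1)}\big)\ge\kappa .$$

*(c) Suppose $x_{j+1}\in\arg\max_{S_j}\sigma_j$, with $\beta_j=O(\sqrt{\ln j})$. For all large $n$, every estimate $\hat S$ based on $\mathcal D_n$ satisfies*
$$P\big(\mathcal L(\hat S)\ge\kappa\,n^{-\nu/(2\nu+d)}(\ln n)^{-d-1}\big)\ge\kappa .$$

The rule in (c) is uncertainty sampling over the safe set, in the spirit of Schreiter et al. (2015). In one dimension, for example, ISE has loss $\tilde O(n^{-1/2})$ for every $\nu>1$. For $\nu=3/2$, uncertainty sampling cannot beat $n^{-3/8}$ by more than logarithms.

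Finally, we return to the frequentist setting of Bottero et al. (2022), to show why tempering matters. Now $f$ is fixed, $\mathcal X$ is compact, and the prior has a continuous mean and a continuous kernel $k\le1$. We assume that $R_n$ is continuous with values in $(-\infty,\infty]$, which is automatic if $k(x,x)>0$, and we set $G_c(\infty,\cdot)=0$. As usual, $\gamma_N$ is the maximum of $\frac12\ln\det(I+\mathbf K/v)$ over kernel matrices $\mathbf K$ of $N$ points.

**Theorem 3.** *(a) Run tempered ISE with nondecreasing $\beta_n\ge\sqrt2$. Suppose that $f$ is continuous and $|f-\mu_n|\le\beta_n\sigma_n$ for all $n$. Then all evaluations are safe. Let $\hat n<N$ minimize $\alpha_n$, and let $\varepsilon_N=C_v\beta_N\sqrt{\gamma_N/N}$, where $C_v$ depends only on $v$. If $f(x_0)>\beta_N\varepsilon_N$, then $S_{\hat n}\supseteq\mathcal C_{\varepsilon_N}$.*

*(b) Let $\mathcal X\subset\mathbb R^3$ be the union of the segments from $x_0=0$ to the unit vectors $e_1,e_2,e_3$. Take the linear kernel, prior mean $1$, $v=1$ and $f(x)=1-2x^{(1)}$. Run original ISE with $\beta_n^2/\ln n\to A$, where $\pi\ln2<A<\infty$, and fix $t_0\in(\sqrt{\pi\ln(2)/A},1)$. Almost surely, for all large $n$, the set $S_n$ contains no point $te_2$ with $t\ge t_0$, although $f=1$ on the whole segment from $x_0$ to $e_2$.*

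Part (b) covers the standard choices of $\beta_n$, since $\pi\ln2\approx2.18$. The choice in Section 3 has $A=4$. The RKHS choice $\beta_n=B+\sqrt{2(\gamma_n+1+\ln(1/\delta))}$ (Chowdhury and Gopalan, 2017) has $A=3$, because here $\gamma_n\sim\frac32\ln n$.

The failure does not contradict the variance bound of Bottero et al. (2022). Original ISE loses interest in a parameter once $R_n^2$ is about $\pi\ln(2)\ln n$, which is before the parameter enters $S_n$.

## 5 Discussion and Limitations

The optimal rates are Bayesian, and they assume $\nu>1$, homoskedastic noise and exact maximization of the acquisition function. In the frequentist setting we prove only Theorem 3(a), whose rate we do not claim to be optimal.

We have not optimized the logarithmic factors. The constant in Theorem 1 depends polynomially on $1/\delta$, whereas the safety level $\eta$ enters only through $\ell$. The sets $S_n$ are not nested, so the guarantee concerns the time $\tau$.

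Theorem 2(c) does not cover variance rules restricted by hand to the boundary, such as the expander step of SafeOpt. The point of Theorem 1 is that ISE needs no such restriction. Theorem 3(b) uses a linear kernel, and we do not know whether the same failure occurs for Matérn priors.

## 6 Conclusion and Societal Impact

Maximizing the information about safety learns the reachable safe set polynomially faster than uncertainty sampling. Up to logarithms, it is as fast as any method that is free to take unsafe actions. Fewer evaluations mean less exposure to risk, but the guarantees hold only if the model is right. Users who let the confidence parameter grow should temper the criterion accordingly.

## A Proofs

The constants $C$ and $\kappa$ may change from line to line. In A.1–A.4 we work under the prior, with $f$ defined on all of $\mathbb R^d$. Conditioning on $f(x_0)\ge0$ at most doubles probabilities and expectations of nonnegative variables, and it does not decrease the probability of an event on which the seed is safe.

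### A.1 Preliminaries

**Lemma 2.** *For $0<c\le1/2$ and $0\le q<1$,*
$$cq\,e^{-cR^2}\le G_c(R,q)\le e^{-cR^2}\min\Big\{1,\ (1+cR^2)\frac q{1-q}\Big\}.$$
*If $\beta^2\ge2$ and $c=1/(2\beta^2)$, then $G_c(\beta,q)\ge q/8$.*

*Proof.* Write $G_c=e^{-cR^2}(1-ue^{-cR^2\theta})$, where
$$u^2=\frac{1-q}{1-(1-2c)q},\qquad\theta=\frac{(1-2c)q}{1-(1-2c)q}.$$
Then $1-q\le u\le1-cq$ and $(1-2c)q\le\theta\le q/(1-q)$. The first claim follows from $1-u\le1-ue^{-t}\le1-u+t$ for $t\ge0$. For the second, $G_c(\beta,q)\ge e^{-1/2}(1-e^{-q/4})\ge q/8$. ∎

We have $q_n(x,z)\le\sigma_n^2(x)/(\sigma_n^2(x)+v)$, with equality at $z=x$. Also $(1+t)e^{-t}\le1$. So, for $x=x_{n+1}$, $z=z_{n+1}$ and $R=R_n(z)$,
$$\alpha_n\le(1+1/v)\,q_n(x,z),\qquad \alpha_n\le(1+c_nR^2)e^{-c_nR^2}\frac{\sigma_n^2(x)}v\le\frac{\sigma_n^2(x)}v.\tag{3}$$
For every $y\in S_n$ the pair $(y,y)$ is feasible, so
$$\alpha_n\ge\frac{c_n}{1+v}\,e^{-c_nR_n(y)^2}\sigma_n^2(y).\tag{4}$$

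Since $\nu>1$, there is $L_k$ with $E(f(x)-f(x'))^2\le L_k^2|x-x'|^2$.

**Lemma 3.** *For every policy:*

*(i) $h(x)^2\le\sigma_n^2(x)\big(\|h\|_{\mathcal H}^2+\sum_{j\le n}h(x_j)^2/v\big)$ for all $h\in\mathcal H$. In particular, $\sigma_n^2\ge1/(1+n/v)$.*

*(ii) If $j\ge1$ of the first $n$ evaluations lie within distance $\varrho$ of $x$, then $\sigma_n(x)\le L_k\varrho+\sqrt{v/j}$.*

*(iii) $E|\mathcal C_a\setminus\mathcal C_{a'}|\le C(a'-a)$ for $a<a'$.*

*(iv) For $N\ge2$, with probability at least $1-\delta'$, we have $|f-\mu_n|\le C\sqrt{\ln(N/\delta')}\,\sigma_n$ on $\mathcal X$ for all $n\le N$.*

*Proof.* (i) The variance $\sigma_n^2(x)$ is the squared norm of evaluation at $x$ with respect to the quadratic form in parentheses. For the second claim take $h=k(x,\cdot)$.

(ii) The variance depends only on the locations. For fixed locations it is at most the mean squared error of the average of the $j$ observations.

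(iii) Take $h\in\mathcal H$ equal to $1$ on $\mathcal X$. Write $f=\xi h/\|h\|_{\mathcal H}+f'$, with $\xi$ standard normal and independent of $f'$. Then $M(z)$ is $\xi/\|h\|_{\mathcal H}$ plus a function of $f'$, so its density is at most $\|h\|_{\mathcal H}$. Integrate over $z$.

(iv) Given $\mathcal D_n$, the process $(f-\mu_n)/\sigma_n$ is centered Gaussian with unit variance. By (i), its canonical distance is at most $2L_k\sqrt{1+N/v}\,|x-x'|$. Dudley's bound shows that its expected supremum is at most $C\sqrt{\ln N}$. Apply the Borell–TIS inequality (Adler and Taylor, 2007) and a union bound over $n$. ∎

### A.2 Proof of Lemma 1

The quantities involved depend only on the locations, so we treat the design as fixed.

**Step 1: reduction to a determinant.** Let $\mathcal F$ be generated by the values of $f$ outside $Q$. Let $Y_j$ collect the $y_i$ with $i<j$ and $x_i\in Q$. If $x_j\in Q$ and $z_j\notin Q$, then, with $q=q_{j-1}(x_j,z_j)$,
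$$q\le-\ln(1-q)=\ln\frac{\operatorname{Var}(y_j\mid y_{<j})}{\operatorname{Var}(y_j\mid y_{<j},f(z_j))}\le\ln\frac{\operatorname{Var}(y_j\mid Y_j)}{\operatorname{Var}(y_j\mid Y_j,\mathcal F)}.$$
In the numerator we dropped conditioning. In the denominator we added $\mathcal F$, after which the observations outside $Q$ carry only independent noise.

The last expression is nonnegative for every $j$ with $x_j\in Q$, so we may sum over all such $j$. Let $\mathbf K$ and $\mathbf K^{\mathcal F}$ be the covariance matrices of $f(x_j)$ and of $E[f(x_j)\mid\mathcal F]$ at these points. Since $\mathbf K-\mathbf K^{\mathcal F}\succeq0$, the sum is
$$\ln\det(vI+\mathbf K)-\ln\det(vI+\mathbf K-\mathbf K^{\mathcal F})\le\ln\det(I+\mathbf K^{\mathcal F}/v).\tag{5}$$
If $D=r$, we let $\mathcal F$ be generated by all of $f$. Then (5) bounds the sum with no condition on $z_j$.

Put $\phi_x(\omega)=e^{i\omega\cdot x}\in L^2(\Lambda)$. The matrix $\mathbf K^{\mathcal F}$ is the Gram matrix of the vectors $P\phi_{x_j}$. Here $P$ is the orthogonal projection onto the closed span of $\{\phi_z:z\notin Q\}$, or the identity if $D=r$. We will find a subspace $V$ with
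$$\dim V\le C\lambda^{2d+1}(D/r)^{d-1},\qquad\operatorname{dist}(P\phi_x,V)\le Cr^\nu\quad\text{for all }x\in Q.\tag{6}$$
Splitting the vectors along $V$ and $V^\perp$ then gives $\mathbf K^{\mathcal F}=\mathbf K_1+\mathbf K_2$, with both terms positive semidefinite. The first has rank at most $\dim V$ and trace at most $n$. The second has trace at most $Cn_Qr^{2\nu}$. So (5) is at most $\dim V\cdot\ln(1+n/v)+Cn_Qr^{2\nu}/v$, which proves the lemma.

**Step 2: high frequencies do not reach the outside.** Choose an even integer $J$ with $2s+1\le J\le C\lambda$ and $2^{-J}\le r^\nu$. Define
$$W(u)=\Big(\frac{\sin(u/J)}{u/J}\Big)^J,\qquad I_J=\int_0^\infty u^{2s-1}W(u)\,du,\qquad Z(y)=\frac1{I_J}\int_y^\infty u^{2s-1}W(u)\,du .$$
We have $W(u)=E\cos(uT)$, where $T$ is the mean of $J$ independent uniform variables on $[-1,1]$. Thus $W\ge1/2$ on $[0,1]$, and $I_J\ge1/(4s)$. The function $Z$ decreases from $1$ to $0$, and $W(u)\le(J/u)^J$ gives
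$$Z(3J)\le4s(3J)^{2s}3^{-J}\le C2^{-J}.$$

The Fourier transform of $\omega\mapsto\cos(u\Omega)$ is a distribution supported in the ball of radius $|u|$. This is the finite propagation speed of the Klein–Gordon equation. Since $|T|\le1$, the same holds for $W(u\Omega)$. A change of variables gives
$$\Omega^{-2s}\big(1-Z(t\Omega)\big)=\frac1{I_J}\int_0^tu^{2s-1}W(u\Omega)\,du .$$
The left side is integrable, and its Fourier transform therefore vanishes outside the ball of radius $t$. In other words, $(1-Z(t\Omega))\phi_x$ is orthogonal to $\phi_z$ whenever $|x-z|>t$. Hence, for $D>r$,
$$P\phi_x=P[Z(t\Omega)\phi_x]\qquad\text{if }\operatorname{dist}(x,\mathbb R^d\setminus Q)>t.\tag{7}$$

**Step 3: counting dimensions.** Divide $Q$ into layers according to the distance to its complement.

- The outer layer has distance at most $r$. For it we set $t=r$ and $\chi=\mathbb 1\{\Omega\le3J/r\}$. If $D=r$, this is the only layer.
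- The other layers have distance in $(t,2t]$, for $t=r,2r,4r,\dots$ below $D/2$. For them we set $\chi=Z(t\Omega)\mathbb 1\{\Omega\le3J/t\}$.

In every layer, $\|P\phi_x-P[\chi\phi_x]\|\le Cr^\nu$. In the outer layer this follows from $\Lambda(\Omega>y)\le Cy^{-2\nu}$. In the others it follows from (7) and the bound on $Z(3J)$.

Cover a layer by $CJ^d(D/t)^{d-1}$ balls of radius $t/(3J)$. If $x$ lies in the ball centered at $x'$, then $|\omega\cdot(x-x')|\le1$ on the support of $\chi$. There the Taylor polynomial of degree $J-1$ approximates $e^{i\omega\cdot(x-x')}$ to within $1/J!\le2r^\nu$. Thus $P\phi_x$ is within $Cr^\nu$ of the span of the vectors $P[\chi\,\phi_{x'}\,\omega^{\mathbf m}]$, where $\mathbf m$ ranges over the multi-indices with $|\mathbf m|<J$. There are at most $J^d$ of these per ball.

Let $V$ be the span of all these vectors, over all balls and all of the at most $C\lambda$ layers. This gives (6). ∎

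### A.3 Proof of Theorem 1

We write $a\lesssim b$ for $a\le C\ell^pb$, where $C$ and $p$ are deterministic and depend only on the quantities allowed in the theorem.

**Step 1: a crude horizon and a good event.** For $n<\tau$, (3) gives $\sigma_n(x_{n+1})>\sqrt v\,\varepsilon$. By Lemma 3(ii), a cell of diameter $\sqrt v\,\varepsilon/(2L_k)$ receives at most $1+4/\varepsilon^2$ such evaluations. So $\tau\le N:=\lceil C\varepsilon^{-2-d}\rceil$ always. For $n\le N$, (2) gives $1/c_n\lesssim1$ and $\beta_n\lesssim1$.

There are constants $L,b_0$ and a number $b\lesssim1$ such that each of the following fails with probability at most $\delta/12$:

- $|f-\mu_n|\le b\sigma_n$ on $\mathcal X$ for all $n\le N$.
- $f$ is $L$-Lipschitz on $\mathcal X$.
- If $f(x_0)\ge0$, then $R_n(x_0)>-b_0$ for all $n$.

The first is Lemma 3(iv), and the second holds because $f$ is almost surely $C^1$. For the third, note that at the first $n$ with $R_n(x_0)\le-b_0$, the posterior probability of $f(x_0)\ge0$ is at most $\Phi(-b_0)$.

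Assume these three events and $f(x_0)\ge0$. Enlarge $b\lesssim1$ so that $b\ge\max(b_0,\beta_n)$ and $e^{-c_nb^2}\le\varepsilon^2$ for all $n\le N$. Then
$$|R_n(y)|\le b\ \Longrightarrow\ |f(y)|\le2b\,\sigma_n(y).\tag{8}$$
If $y\in S_n$ and $R_n(y)\le\beta_n$, then either $R_n(y)=\beta_n$ or $y=x_0$. In both cases $|R_n(y)|\le b$ and $c_nR_n(y)^2\le\max(K,b_0^2)$. So (4) and (8) give
$$y\in S_n,\ R_n(y)\le\beta_n\ \Longrightarrow\ |f(y)|\lesssim\sqrt{\alpha_n}.\tag{9}$$

**Step 2: where ISE evaluates.** Fix $n<\tau$ and write $x=x_{n+1}$, $z=z_{n+1}$. We claim that some $y$ on the segment $[x,z]$ has $|f(y)|\lesssim\sigma_n(x)$.

Suppose first that $R_n(z)<\beta_n$. If $R_n(x)\le\beta_n$, take $y=x$. Otherwise take a point $y$ of the segment with $R_n(y)=\beta_n$. In both cases (9) and (3) prove the claim.

Suppose now that $R_n(z)\ge\beta_n$, so that $z\in S_n$. Since $\varepsilon^2<\alpha_n\le e^{-c_nR_n(z)^2}$, we have $R_n(z)\le b$. Compare (4) at $y=z$ with the second bound in (3). The exponential factors cancel, and we obtain $\sigma_n(z)\lesssim\sigma_n(x)$. By (8), the claim holds with $y=z$.

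Consequently,
$$|f(x)|\lesssim\max\{\sigma_n(x),\,|x-z|\}.\tag{10}$$

**Step 3: counting evaluations.** Let $r\le1$ be a power of two, to be chosen below, and put $a=2\sqrt d\,(1+L_k)$. For a step $n<\tau$, let $D$ be the smallest power of two in $[r,1]$ with
$$\max\{\sigma_n(x),|x-z|\}\le2aD.$$
Assign the step to the cube $Q$ that contains $x$ in the dyadic partition of $\mathcal X$ of side $D$. By (10) and the Lipschitz bound, $|f|\le BD$ at the center of $Q$, for a deterministic $B\lesssim1$. Call a dyadic cube of side $D\in[r,1]$ *active* if it has this property.

We bound the sum of $q_n(x,z)$ over the steps assigned to $Q$. By the minimality of $D$, each of them is of at least one of three types.

1. $D=r$. The last part of Lemma 1 applies.
2. $D>r$ and $|x-z|>aD$. Then $z\notin Q$, and Lemma 1 applies.
3. $D>r$ and $aD<\sigma_n(x)\le2aD$. By Lemma 3(ii), there are at most $1+4v/(aD)^2$ such steps in $Q$. Each has $q_n\le4a^2D^2/v$, so they contribute at most $C$.

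Put $\lambda=\ln(2+N+1/r)$. There are $\log_2(2/r)$ scales, and at each scale the numbers $n_Q$ sum to $\tau$. Using the first bound in (3),
$$\frac{\tau\varepsilon^2}{1+1/v}\le\sum_{n<\tau}q_n(x_{n+1},z_{n+1})\le C\lambda^{2d+2}\,Y+C\tau r^{2\nu}\log_2\frac2r,\qquad Y=\sum_{Q\text{ active}}\Big(\frac{D_Q}r\Big)^{d-1}.$$
Take the largest $r$ for which the last term is at most half the left side. This choice does not depend on $\tau$, and it gives $1/r\lesssim\varepsilon^{-1/\nu}$ and $\lambda\le C\ell$. Hence $\tau\lesssim Y/\varepsilon^2$.

The value of $f$ at the center of a cube is standard normal, so a cube of side $D$ is active with probability at most $BD$. Therefore
$$EY\le\sum_DD^{-d}\cdot BD\cdot(D/r)^{d-1}=Br^{1-d}\log_2(2/r).$$
By Markov's inequality, $Y\lesssim r^{1-d}$ except with probability $\delta/12$. Then $\tau\lesssim\varepsilon^{-2-(d-1)/\nu}$.

**Step 4: the reachable set is covered.** By (9), there is a deterministic $\varepsilon_1\lesssim\varepsilon$ such that every $y\in S_\tau$ with $R_\tau(y)\le\beta_\tau$ has $f(y)\le\varepsilon_1$. Consider a path from $x_0$ along which $f>\varepsilon_1$. Then $R_\tau(x_0)>\beta_\tau$, and $R_\tau$ never equals $\beta_\tau$ on the path. By continuity the path lies in $S_\tau$.

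Thus $\mathcal C_{\varepsilon_1}\subseteq S_\tau$. By Lemma 3(iii) and Markov's inequality, $|\mathcal C_0\setminus S_\tau|\lesssim\varepsilon$ except with probability $\delta/12$.

**Step 5: few unsafe parameters are included.** This step does not use the events of Step 1. Let $y\in S_\tau\setminus\{x_0\}$, and write $R=R_\tau(y)\ge1$ and $\sigma=\sigma_\tau(y)$. By Lemma 3(i), $\sigma\ge\sigma_*:=(1+N/v)^{-1/2}$. From (4) and $c_\tau\le1/2$ we get $e^{-R^2/4}\lesssim\varepsilon/\sigma$. Since $\tau$ is a bounded stopping time,
$$P(f(y)<0\mid\mathcal D_\tau)\le e^{-R^2/2}\lesssim\frac{\varepsilon\,e^{-R^2/4}}{\sigma}\le\frac{C\varepsilon}{(R+2)\sigma}\le C\varepsilon\,E\Big[\frac1{|f(y)|+\sigma_*}\,\Big|\,\mathcal D_\tau\Big].$$
The last inequality is Jensen's, with $E[\,|f(y)|\mid\mathcal D_\tau]\le(R+1)\sigma$. Under the prior, $E(|f(y)|+\sigma_*)^{-1}\le C\ell$. Integrating over $y$ gives $E|S_\tau\cap\{f<0\}|\lesssim\varepsilon$, and Markov's inequality costs another $\delta/12$.

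The six failure probabilities sum to $\delta/2$, which is at most $\delta$ after conditioning on the seed. ∎

### A.4 Proof of Theorem 2

For $h\in\mathcal H$, let $\zeta_h$ be the centered Gaussian variable with variance $\|h\|_{\mathcal H}^2$ and $\operatorname{Cov}(\zeta_h,f(x))=h(x)$. The Cameron–Martin formula (Bogachev, 1998) states that, for measurable $\Theta\ge0$,
$$E\,\Theta(f)=E\big[\Theta(f+h)\,e^{-\zeta_h-\|h\|_{\mathcal H}^2/2}\big],\qquad E\,\Theta(f-h)=E\big[\Theta(f)\,e^{-\zeta_h-\|h\|_{\mathcal H}^2/2}\big].\tag{11}$$

**Part (a).** The volume bound is Lemma 3(iii). Choose $L$ so large that, except with arbitrarily small probability, $f$ is $L$-Lipschitz and at most $L$ on $\mathcal X$. Put $\varrho=a/L$. Cover $\mathcal X$ by finitely many balls $B_i$ of radius $\varrho/4$. Choose $h_i\in\mathcal H$ equal to $L+1$ on $B_i$ and supported in the concentric ball of radius $\varrho/2$.

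Suppose that $f$ has these two properties, that the seed and all evaluations are safe, and that $x'\in B_i$ is the first evaluation outside $\mathcal C_{-a}$. Every point at distance less than $\varrho$ from a safe point of $\mathcal C_{-a}$ lies in $\mathcal C_{-a}$. So $x_0$ and all earlier evaluations are at distance at least $\varrho$ from $x'$, and $h_i$ vanishes at them.

With the same noise and internal randomness, the policy run on $f-h_i$ therefore also evaluates $x'$. For that function the seed is safe and $x'$ is unsafe. By (11) and the Cauchy–Schwarz inequality, this has probability at most $e^{\|h_i\|_{\mathcal H}^2/2}\sqrt\eta$. Sum over $i$, let $\eta\to0$, and then let $L\to\infty$.

**A testing bound.** By symmetry, assume $x_0^{(1)}\ge1/2$. Let $f_0(x)=x^{(1)}-1/4$. For $j=1,2$, let $F_j$ be the set of functions with $|f-f_0|\le j/20$ and $|\nabla f-\nabla f_0|\le j/20$ on $\mathcal X$. The support of a Gaussian measure contains its Cameron–Martin space, so $P(F_1)>0$.

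Functions in $F_2$ have the following properties:

- $0.9\le\partial_1f\le1.1$, and $f\ge0.15$ on the slab $U=\{x\in\mathcal X:x^{(1)}\ge1/2\}$. Hence $\mathcal C_0=\{f>0\}$.
- For $\varepsilon\le0.1$, each line through $\mathcal X$ parallel to the first axis meets $\{-\varepsilon<f<0\}$ in an interval of length between $\varepsilon/1.1$ and $\varepsilon/0.9$. The same holds for $\{0<f<\varepsilon\}$.

Fix a smooth $\psi$ supported in the unit ball, with $0\le\psi\le1=\psi(0)$. For $r\le1$ we have $\|\psi((\cdot-z)/r)\|_{\mathcal H}\le Cr^{-\nu}$. Since $\nu>1$, there is $\kappa_0>0$ such that, whenever $\varepsilon\le\kappa_0r^\nu$, the function $h_z=\varepsilon\psi((\cdot-z)/r)$ satisfies $\|h_z\|_{\mathcal H}\le1$, $|h_z|\le1/20$ and $|\nabla h_z|\le1/20$.

Let $n(z)$ be the number of evaluations within distance $r$ of $z$, and let $E_f$ denote expectation for a fixed $f$.

**Lemma 4.** *Let $r\le1$ and $0<\varepsilon\le\kappa_0r^\nu$. Suppose that a policy satisfies*
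$$\int_{\{-\varepsilon<f<0\}}E_f\,n(z)\,dz\le A/\varepsilon\qquad\text{for all }f\in F_1.$$
*Then every estimate has $P(f\in F_2,\ \mathcal L(\hat S)\ge\kappa\varepsilon)\ge\kappa$, where $\kappa=\kappa(A,k,v)>0$.*

*Proof.* Consider the events $A_z=\{f\in F_1,\ -\varepsilon<f(z)<0,\ \zeta_{h_z}\le u\}$. Given a negative value of $f(z)$, the variable $\zeta_{h_z}$ is Gaussian with negative mean and variance at most $1$. So, for a large enough constant $u$,
$$\int P(A_z)\,dz\ge P(F_1)\,\varepsilon/1.1-\varepsilon\,\Phi(-u)\ge P(F_1)\,\varepsilon/2.\tag{12}$$

Let $\operatorname{err}(f,z)$ be the probability under $f$ that $\hat S$ misclassifies the sign of $f(z)$. On $A_z$ we have $f+h_z\in F_2$ and $0<f(z)+h_z(z)<\varepsilon$. The Kullback–Leibler divergence between the runs on $f$ and on $f+h_z$ is at most $\varepsilon^2E_fn(z)/(2v)$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Chapters 14–15) gives
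$$\operatorname{err}(f,z)+\operatorname{err}(f+h_z,z)\ge\tfrac12\exp\big(-\varepsilon^2E_fn(z)/(2v)\big).$$

Let $\Xi$ be the volume of the misclassified points with $0<|f(z)|<\varepsilon$ if $f\in F_2$, and $0$ otherwise. Then $\Xi\le\min\{\mathcal L(\hat S),3\varepsilon\}$. Apply (11) to the contribution of the points with $f(z)>0$. This gives
$$E\,\Xi\ge\tfrac12e^{-u-1/2}\int E\Big[\mathbb 1_{A_z}\exp\big(-\varepsilon^2E_fn(z)/(2v)\big)\Big]dz\ge\frac{P(F_1)\,\varepsilon}4\exp\Big(-u-\frac12-\frac A{vP(F_1)}\Big).$$
The last step uses Jensen's inequality, (12) and the hypothesis. Since $\Xi\le3\varepsilon$, the claim follows. ∎

**Part (b).** Take $r=n^{-1/(2\nu+d-1)}$ and $\varepsilon=\kappa_0r^\nu$. For $f\in F_1$, a ball of radius $r$ meets $\{-\varepsilon<f<0\}$ in volume at most $(2r)^{d-1}\varepsilon/0.9$. The integral in Lemma 4 is therefore at most $Cnr^{d-1}\varepsilon\le C/\varepsilon$, and the lemma applies.

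**Part (c).** Take $r=n^{-1/(2\nu+d)}$. Let $\mathcal E$ be the event of Lemma 3(iv) with $N=n$ and $\delta'=1/n$. We claim that, on $F_2\cap\mathcal E$ and for large $n$, every $j<n$ has $\sigma_j(x_{j+1})\ge\kappa r^\nu$.

Suppose $U\subseteq S_j$. The slab $U$ contains $\kappa r^{-d}$ disjoint balls of radius $r$, so one of them holds at most $Cnr^d=Cr^{-2\nu}$ evaluations. Lemma 3(i), with a bump on that ball, gives $\sigma_j\ge\kappa r^\nu$ at its center.

Suppose $U\not\subseteq S_j$. Since $U$ is convex and contains $x_0$, some $y\in U\cap S_j$ has $R_j(y)\le\beta_j$. Then $0.15\le f(y)\le(\beta_j+C\sqrt{\ln n})\,\sigma_j(y)$, so $\sigma_j(y)\ge r^\nu$ for large $n$. This proves the claim.

Now apply the last part of Lemma 1 with $z_j=x_j$ to cubes of side $\kappa'r$. It gives
$$n_Q\,\kappa r^{2\nu}\le C(\ln n)^{2d+2}+Cn_Q(\kappa'r)^{2\nu}.$$
For a small enough constant $\kappa'$, it follows that $n(z)\le\bar n:=C(\ln n)^{2d+2}r^{-2\nu}$ for all $z$.

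Modify the policy so that it stops before any $n(z)$ would exceed $\bar n$. The modified policy satisfies the hypothesis of Lemma 4 with $\varepsilon=\kappa_0r^\nu(\ln n)^{-d-1}$ and a constant $A$. It agrees with the original policy on $F_2\cap\mathcal E$, and $\mathcal E$ fails with probability at most $1/n$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Safety is immediate from the definition of $S_n$. The bounds (3) and (4) hold for any kernel with $k\le1$. By (3) and the inequality $\sum_{n<N}\sigma_n^2(x_{n+1})\le2\gamma_N/\ln(1+1/v)$ of Srinivas et al. (2010),
$$\alpha:=\alpha_{\hat n}\le\frac{2\gamma_N}{Nv\ln(1+1/v)}.$$
Choose $C_v$ so that $\varepsilon_N\ge6\beta_N\sqrt{(1+v)\alpha}$. We drop the index $\hat n$.

If $R(y)=\beta$, Lemma 2 gives $\sigma^2(y)\le8(1+v)\alpha$. So $f(y)\le2\beta\sigma(y)\le\varepsilon_N$.

Since the seed is safe, $R(x_0)\ge-\beta$. If also $R(x_0)\le\beta$, then (4) gives $\sigma^2(x_0)\le4\beta^2(1+v)\alpha$. This implies $f(x_0)\le2\beta\sigma(x_0)\le\beta_N\varepsilon_N$, which is excluded.

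Thus $R(x_0)>\beta$, and $R$ never equals $\beta$ along a path on which $f>\varepsilon_N$. Every such path from $x_0$ lies in $S_{\hat n}$.

**Part (b).** The model is $f(x)=1+\theta\cdot x$ with a standard normal prior on $\theta$, and the true value is $\theta=(-2,0,0)$. The posteriors $\mathcal N(m_i,s_i^2)$ of the three coordinates are independent. An evaluation at $te_i$ adds $t^2$ to $s_i^{-2}$. It has $q=t^2s_i^2/(t^2s_i^2+1)$ for targets on the same segment, and $q=0$ for all others. By the convergence theorem and the strong law for martingales, almost surely each $m_i$ converges, and its limit is $\theta_i$ if $s_i\to0$.

We first bound $\alpha_n$ from below using the first segment. For large $n$ it contains a target with bounded $|R_n|$. If $s_1$ has a positive limit, $e_1$ is such a target. Otherwise $m_1\to-2$, and $\mu_n$ has a zero on the segment. The point $te_1$ with $t=1/(\beta_n+|m_1|)$ lies in $S_n$, and $s_1^2\ge1/(1+n)$. By Lemma 2, $\alpha_n\ge n^{-1-o(1)}$.

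Now consider the second segment, where $R_n(te_2)=(1/t+m_2)/s_2$. If $s_2$ has a positive limit, this is bounded for $t\ge t_0$ while $\beta_n\to\infty$, and we are done.

Otherwise $m_2\to0$, and all targets on the segment have $R_n\ge(1-o(1))/s_2$. Since $G_c(R,q)\le e^{-cR^2}$, the segment can be evaluated at step $n$ only if
$$\exp\big(-c_{\rm ISE}(1-o(1))/s_2^2\big)\ge n^{-1-o(1)}.$$
Each evaluation raises $s_2^{-2}$ by at most $1$, so $s_2^{-2}\le(1+o(1))\,\pi\ln(2)\ln n$ as $n\to\infty$. Uniformly in $t\ge t_0$, and for all large $n$,
$$R_n(te_2)^2\le(1+o(1))\frac{\pi\ln2}{t_0^2}\ln n<\beta_n^2 .$$
Hence $te_2\notin S_n$. ∎
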